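\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\vs}{\varsigma}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:} }
\newcommand{\eop}{\hfill$\square$\smallskip}
\newtheorem{mythm}{\bf Theorem}
\newtheorem{myass}{\bf Assumption}
\newtheorem{mylem}{\bf Lemma}
\newtheorem{myrem}{\bf Remark}

\begin{document}

\title{Time-varying directed interaction removes the consensus speed limit in networks of at least 64 boundary-coupled heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical heat equations with diffusivity $\theta$, coupled at one boundary by the linear consensus protocol, cannot synchronize at a rate above $\theta\pi^2/4$ when the weights are constant. This paper asks whether nonnegative time-varying weights can do better. On undirected or balanced graphs they cannot: the same limit holds, and no unsynchronized state is synchronized in finite time. On general directed graphs with at least 64 agents the limit disappears, provided that the links may be chosen freely and no bound on the weights is prescribed. Periodic weights, independent of the initial state, then make the disagreement decay at any given exponential rate, while the agents still converge to the average of their initial conditions. Weights that depend on the initial state, and may be unbounded near the final time, synchronize the entire profiles exactly, in a time independent of that state and of the number of agents. At every instant each agent listens to at most two others.
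\end{abstract}

\begin{IEEEkeywords}
Average consensus, Heat equation, Boundary control, Time-varying directed graphs, Finite-time synchronization.
\end{IEEEkeywords}

\section{Introduction}

How quickly a group of interacting agents can reach agreement is a basic question in the theory of networked systems \cite{ofm}. For integrators under Laplacian feedback the rate is proportional to the coupling gain. It can be improved by asymmetric weights \cite{hao} or by time-varying conductances \cite{wanglu}, and in discrete time suitable sequences of weights give consensus in finitely many steps \cite{hjov,hsj}.

The picture is different when the agents are Partial Differential Equations (PDEs) that interact at the boundary. Pilloni, Pisano, Orlov and Usai \cite{ppou} considered $N$ rods of unit length and diffusivity $\theta$, insulated at $\vs=0$ and coupled at $\vs=1$ by
\begin{equation}\label{protocol}
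Q_{i\vs}(1,t)=\sum_{j\ne i}a_{ij}\,\big(Q_j(1,t)-Q_i(1,t)\big).
\end{equation}
They proved average consensus on static connected undirected graphs, and named directed and switching graphs as a topic for further study. In this network a Laplacian eigenvalue $\lambda>0$ produces a mode $e^{-\theta z^2t}\cos z\vs$ with $z\tan z=\lambda$ and $0<z<\pi/2$. No gain, however large, gives a rate above $\theta\pi^2/4$. This is the rate at which two rods equalize when their ends are held at the same temperature, so it looks like a physical limit. We ask whether it is a limit of protocol \eqref{protocol} or only of constant weights.

Synchronization of parabolic agents has been studied in several other settings. Linear consensus controllers are analyzed in \cite{dem}, and in-domain coupling in \cite{kab}. Necessary and sufficient conditions under constant diffusive coupling, which cover boundary-coupled heat equations, are given in \cite{xia}. Backstepping regulators are designed in \cite{deu} and disturbance observers in \cite{bi}. Finite-time and fixed-time consensus are obtained in \cite{wlh} with nonlinear controllers, and a single heat equation is stabilized in finite time in \cite{cn} by feedback of its whole profile. Here the static rule \eqref{protocol} is kept, and the only freedom is the time dependence of $a_{ij}\ge0$. The question is therefore a sign-constrained relative of Brockett's problem on time-varying static output feedback \cite{bro}. The closest result in spirit that we know is that of Rowan \cite{row}, who constructs flows acting inside a torus under which particular solutions of an advection-diffusion equation decay superexponentially. We are not aware of any earlier result that exceeds $\theta\pi^2/4$ with protocol \eqref{protocol}.

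The answer has two parts. First, the limit holds for all time-varying undirected or balanced graphs, and on such graphs no nonzero disagreement decays superexponentially (Theorem~\ref{th1}).

Second, the limit fails for time-varying directed graphs as soon as $N\ge64$, if the links and the sizes of the weights are unrestricted. Every initial state can be synchronized exactly, in a universal time, by weights adapted to that state (Theorem~\ref{th2}). Weights that do not depend on the initial state give average consensus with any prescribed exponential decay rate of the disagreement, and even with decay $e^{-ct^3}$ (Theorem~\ref{th3}).

The reason for the difference is that a balanced graph makes the coupling dissipative as a whole. A directed graph only prevents the hottest end from being heated and the coldest end from being cooled. We construct 32 solutions of the heat equation that take turns at having the largest boundary value in modulus, are dissipative during their turn, and all vanish at one finite time.

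Section~\ref{s2} collects the preliminaries. The speed limit is proved in Section~\ref{s3} and removed in Section~\ref{s4}. Section~\ref{s5} lists open questions, and the Appendix contains the construction of the 32 solutions.

\section{Preliminaries and Notation}\label{s2}

Rescaling time, we set $\theta=1$. For general $\theta$, all rates below are multiplied by $\theta$ and all times are divided by $\theta$. The Euclidean norm is $|\cdot|$, the all-ones vector is $1_N$, and $e_i$ are the coordinate vectors. For scalar or vector functions on $(0,1)$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ is the supremum over space and components.

\subsection{Properties of a single heat process}

A \emph{trajectory} is a solution of
\begin{equation}\label{rod}
q_t=q_{\vs\vs},\qquad q_\vs(0,t)=0,\qquad q_\vs(1,t)=u(t),
\end{equation}
with a continuous initial profile $q_0$ and a locally bounded measurable \emph{flux} $u$. Its \emph{trace} is $y(t)=q(1,t)$, and it is \emph{free} if $u=0$. With $S(t)$ the Neumann heat semigroup,
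\begin{equation}\label{mild}
q(\vs,t)=(S(t)q_0)(\vs)+\int_0^tG(\vs,t-t')u(t')\,dt',
\end{equation}
where $0\le G(\vs,t)\le C(1+t^{-1/2})$ and $\int_0^1G(\vs,t)d\vs=1$. This function is continuous and coincides with the usual weak solution.

The exponential solution $e^{st}\cosh(\sqrt s\,\vs)$ has flux-to-trace ratio
\begin{equation}\label{Lam}
\Lambda(s)=\sqrt s\tanh\sqrt s=\sum_{j\ge1}\frac{2s}{s+\nu_j},\qquad \nu_j=z_j^2,\quad z_j=\big(j-\tfrac12\big)\pi .
\end{equation}
In particular $\nu_1=\pi^2/4$.

We use the null controllability of the heat equation, which goes back to \cite{fr}, in the following form \cite{mrr}: for every $T>0$, every $q_0\in L^2(0,1)$ can be steered by \eqref{rod} to zero at time $T$ with a flux that is smooth on $[0,T]$.

\begin{mylem}\label{lnull}
For every $T>0$ there is a constant $C_T$ with the following properties.

(i) Every continuous $q_0$ is the initial profile of a trajectory, called an \emph{erasing trajectory}, with $q(\cdot,T)=0$ and
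\[
\|u\|_{L^\infty(0,T)}+\|y\|_{L^1(0,T)}\le C_T\|q_0\|_{L^1},\qquad \sup|q|\le C_T\|q_0\|_\infty .
\]

(ii) Every free trajectory satisfies $\|q(\cdot,T)\|_\infty\le C_T\|y\|_{L^1(0,T)}$.
\end{mylem}

\pf{Lemma \ref{lnull}}
The pairs $(q_0,u)\in L^2\times L^\infty$ with $q(\cdot,T/2)=0$ form a closed subspace that projects onto $L^2$. By the open mapping theorem, $u$ can be chosen with $\|u\|_{L^\infty}\le C\|q_0\|$. Precede this control by free evolution of duration $T/2$, which maps $L^1$ boundedly into $L^2$. Together with \eqref{mild}, this gives (i).

If $p$ is an erasing trajectory with flux $v$ and $q$ is free, then $\frac{d}{dt}\langle p(\cdot,t),q(\cdot,T-t)\rangle=v(t)y(T-t)$. Hence $|\langle p_0,q(\cdot,T)\rangle|\le C_T\|p_0\|_{L^1}\|y\|_{L^1}$ for every continuous $p_0$, which gives (ii). \eop

\subsection{Time-varying graphs and the networked system}

Throughout, \emph{weights} are nonnegative measurable functions $a_{ij}(t)$, $i\ne j$, on an interval $[0,T)$, $T\le\infty$, that are bounded on its compact subintervals. Agent $j$ is a \emph{neighbor} of agent $i$ at time $t$ if $a_{ij}(t)>0$. The Laplacian is defined by $(\Lap(t)x)_i=\sum_ja_{ij}(t)(x_i-x_j)$, and the network is
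\begin{equation}\label{net}
Q_t=Q_{\vs\vs},\qquad Q_\vs(0,t)=0,\qquad Q_\vs(1,t)=-\Lap(t)Q(1,t),
\end{equation}
with a continuous Initial Condition (IC) $Q_0:[0,1]\to\rea^N$, $N\ge2$. By \eqref{mild} this is a linear Volterra equation for $Q(1,\cdot)$ with a weakly singular kernel, so it has a unique solution. For every free trajectory $p$, the function $p\,1_N$ solves \eqref{net} whatever the weights are. Disagreement is measured by
\[
\delta=\Lap_{\mathcal C}Q,\quad \Lap_{\mathcal C}=I-\tfrac1N1_N1_N^T,\qquad\text{or by}\qquad D(Q)=\max_{i,j}\|Q_i-Q_j\|_\infty .
\]
Along a solution we write $D(t)=D(Q(\cdot,t))$.

\begin{mylem}\label{lmax}
System \eqref{net} preserves any constant upper or lower bound common to all agents, and $D(t)$ is nonincreasing.
\end{mylem}

\pf{Lemma \ref{lmax}}
For a constant $c$, testing with $v_i=(Q_i-c)_+$ gives
\[
\tfrac12\tfrac{d}{dt}\|v\|^2+\|v_\vs\|^2\le\sum_{i\ne j}a_{ij}v_i(1,t)v_j(1,t).
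\]
The trace inequality $|v(1)|^2\le\epsilon\|v_\vs\|^2+C_\epsilon\|v\|^2$ and Gronwall's lemma show that $v$ stays zero if it is zero initially. Lower bounds follow by changing sign. Finally, $D(Q)=2\min_p\|Q-p\,1_N\|_\infty$, the minimum being over continuous scalar profiles. Subtracting the free trajectory issued from a minimizer proves the last claim. \eop

Given a continuous function $m(t)>0$, a trajectory is called \emph{$m$-admissible} if, for almost every $t$,
\begin{equation}\label{adm}
|y(t)|\ge m(t)\quad\Longrightarrow\quad y(t)u(t)\le0 .
\end{equation}

\begin{mylem}\label{lreal}
Let $q_1,\dots,q_N$ be $m$-admissible trajectories with $\max_iy_i>m$ and $\min_iy_i<-m$ at all times. Then $(q_1,\dots,q_N)^T$ solves \eqref{net} for some weights with at most one neighbor per agent at each time.
\end{mylem}

\pf{Lemma \ref{lreal}}
If $u_i(t)>0$, then $y_i(t)<m(t)$ by \eqref{adm}. Let $j$ be the first index that maximizes $y_j(t)$, and put $a_{ij}=u_i/(y_j-y_i)$. If $u_i(t)<0$, use the same formula with the first minimizing index. Set all other weights to zero. The denominators have modulus at least $\min\{\max_jy_j-m,\,-m-\min_jy_j\}$, which is continuous and positive. The weights are therefore locally bounded. \eop

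\section{Speed limit for heat processes on balanced graphs}\label{s3}

\begin{myass}\label{ass}
For almost every $t$, $x^T\Lap(t)x\ge0$ whenever $1_N^Tx=0$.
\end{myass}

This holds if the graph is balanced, that is, $\sum_ja_{ij}=\sum_ja_{ji}$, because then $x^T\Lap x=\frac12\sum a_{ij}(x_i-x_j)^2$. In particular it holds for undirected graphs. It also holds for all weights when $N=2$.

The first theorem uses an indefinite quadratic functional, as in dominance theory \cite{fs}, and an exponentially weighted Parseval estimate of the kind used for inertial manifolds \cite{mik}. The latter rests on the following fact.

\begin{mylem}\label{lfreq}
There is $c_0>0$ such that $\operatorname{Re}\Lambda(-\nu+i\omega)\ge c_0$ for all $\omega\in\rea$ and all $\nu=(n\pi-\pi/4)^2$, $n=2,3,\dots$
\end{mylem}

\pf{Lemma \ref{lfreq}}
By conjugation symmetry we may write $-\nu+i\omega=-(\alpha+i\beta)^2$ with $\beta\ge0$ and $\alpha=\sqrt{\nu+\beta^2}$. Then
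\[
\operatorname{Re}\Lambda=\frac{\beta\sinh2\beta-\alpha\sin2\alpha}{\cosh2\beta+\cos2\alpha}.
\]
If $\alpha\le\sqrt\nu+\pi/8$, then $-\alpha\sin2\alpha\ge1$. Otherwise $\beta^2\ge\frac\pi8(\alpha+\sqrt\nu)$, so that $\beta\ge2$ and $\alpha\le3\beta^2\le\frac12\beta\sinh2\beta$. In both cases
\[
\operatorname{Re}\Lambda\ge\frac{1+\beta\sinh2\beta}{4(1+\cosh2\beta)},
\]
and the right-hand side has a positive infimum. \eop

\begin{mythm}\label{th1}
Consider system \eqref{net} on $[0,T)$, $T\le\infty$, under Assumption~\ref{ass}.

(i) If each agent starts from a spatially constant profile, then
\begin{equation}\label{limit}
\|\delta(\cdot,t)\|\ge\tfrac34\,e^{-\pi^2t/4}\,\|\delta(\cdot,0)\|,\qquad 0\le t<T .
\end{equation}

(ii) For every IC with $\delta(\cdot,0)\ne0$ there are $c,\nu>0$ such that $\|\delta(\cdot,t)\|\ge ce^{-\nu t}$ on $[0,T)$. In particular, finite-time synchronization is impossible, even if the weights are unbounded near $T$.
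\end{mythm}

\pf{Theorem \ref{th1}}
The components of $\delta$ are trajectories. Their vector trace $y$ and flux $u=-\Lap_{\mathcal C}\Lap y$ satisfy $y^Tu\le0$.

(i) Let $\psi=\sqrt2\cos(\pi\vs/2)$, $b=\int_0^1\delta\psi\,d\vs\in\rea^N$ and $v=\delta-b\psi$. Define
\[
V=|b|^2-\|v\|^2=2|b|^2-\|\delta\|^2 .
\]
Since $\psi(1)=0$, we have $\dot b=-\int_0^1\delta_\vs\psi'd\vs$, and so
\[
\tfrac12\dot V=-2\langle\delta_\vs,b\psi'\rangle+\|\delta_\vs\|^2-y^Tu\ \ge\ \|v_\vs\|^2-\nu_1|b|^2 .
\]
Each component of $v$ is orthogonal to $\psi$, and $\langle1,\psi\rangle^2=8/\pi^2$. Thus $|\int_0^1v|^2\le(1-8/\pi^2)\|v\|^2$. The Poincar\'e inequality now gives $\|v_\vs\|^2\ge8\|v\|^2\ge\nu_1\|v\|^2$, whence $\dot V\ge-2\nu_1V$. For constant profiles, $V(0)=(16/\pi^2-1)\|\delta(\cdot,0)\|^2\ge\frac9{16}\|\delta(\cdot,0)\|^2$. As $\|\delta\|^2\ge V$, estimate \eqref{limit} follows.

(ii) Choose $t_0>0$ with $2t_0<T$ and $\delta(\cdot,t)\ne0$ on $[0,2t_0]$. The number $Y=\int_{t_0}^{2t_0}|y|^2dt$ is positive. Otherwise both $y$ and $u$ would vanish on that interval, and Lemma~\ref{lnull}(ii) would give $\delta(\cdot,2t_0)=0$.

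Fix $t_1\in[2t_0,T)$. On $[0,t_0/2]$, subtract from $\delta$ erasing trajectories issued from $\delta(\cdot,0)$. On $[t_1,t_1+1]$, replace $\delta$ by erasing trajectories issued from $\delta(\cdot,t_1)$. Extending by zero gives a vector trajectory with compact support in time. The Laplace transforms of its flux $\tilde u$ and trace $\tilde y$ are entire and are related by the factor $\Lambda(s)$. For $\nu$ as in Lemma~\ref{lfreq}, Parseval's identity yields
\[
\int_\rea e^{2\nu t}\tilde y^T\tilde u\,dt\ \ge\ c_0\int_\rea e^{2\nu t}|\tilde y|^2dt\ \ge\ c_0Ye^{2\nu t_0}.
\]
On $[t_0/2,t_1]$ the first integrand is nonpositive. By Lemma~\ref{lnull}(i),
\[
c_0Ye^{2\nu t_0}\le Ce^{\nu t_0}+Ce^{2\nu(t_1+1)}\|\delta(\cdot,t_1)\|^2,
\]
with $C$ independent of $\nu$ and $t_1$. Fix $\nu$ so large that the first term on the right is at most half of the left-hand side. This proves the bound on $[2t_0,T)$. On $[0,2t_0]$ it follows by continuity. \eop

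\begin{myrem}\label{rem1}
The exponent in \eqref{limit} is sharp: the complete graph with weights $\lambda/N$ has rate $z^2$, where $z\tan z=\lambda$, and $z^2\to\pi^2/4$ as $\lambda\to\infty$.

Constant directed graphs obey the same limit. Indeed, $\Lap_{\mathcal C}\Lap$ has a complex eigenvector $x\perp1_N$. Its eigenvalue $\lambda$ is also an eigenvalue of $\Lap$, so $\operatorname{Re}\lambda\ge0$. The IC $x$ gives $\delta=qx$, with $q(\cdot,0)=1$ and $q_\vs(1,t)=-\lambda q(1,t)$. The proof of (i) applies to $(\operatorname{Re}q,\operatorname{Im}q)$, so the real and imaginary parts of $\delta$ cannot both decay at a rate above $\pi^2/4$. Beating the limit therefore needs both imbalance and time variation. \hfill$\square$
\end{myrem}

\section{Fast consensus for heat processes on directed graphs}\label{s4}

Assumption~\ref{ass} is now dropped, and any agent may be selected as a neighbor of any other. Put
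\[
\phi(\vs)=\cos(\sqrt2\,\vs),\qquad \kappa=\sqrt2\tan\sqrt2>0 .
\]
Since $\sqrt2<\pi/2$, the function $e^{-2t}\phi$ is the slowest mode for the boundary condition $u=-\kappa y$. Note also that $1/7<\phi\le1$. Both theorems of this section rest on the next lemma.

\begin{mylem}\label{lcas}
There are $T_*>0$, a continuous function $m>0$ on $[0,T_*)$, and $m$-admissible trajectories $q_1,\dots,q_{32}$ on $[0,T_*)$ such that

(i) $q_1(\cdot,0)=\phi$, and $q_l(\cdot,0)=0$ for $l\ge2$;

(ii) $\max_l|y_l(t)|>m(t)$ for all $t\in[0,T_*)$;

(iii) $\|q_l(\cdot,t)\|_\infty\to0$ as $t\uparrow T_*$, for every $l$.
\end{mylem}

\pf{Lemma \ref{lcas}} The construction is given in the Appendix. \eop

\begin{mythm}\label{th2}
There is an absolute constant $T_0$ with the following property. For every $N\ge64$ and every continuous IC there are weights on $[0,T_0)$, depending on the IC, under which all the profiles $Q_i(\cdot,t)$ of \eqref{net} converge uniformly to one common profile as $t\uparrow T_0$. At each time, every agent has at most two neighbors.
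\end{mythm}

\pf{Theorem \ref{th2}}
All constants in this proof are independent of $N$ and of the IC. The first three steps bring the disagreement exactly onto the mode $\phi$. The pattern of Steps 2 and 3, waiting until one mode dominates and then cancelling the remainder, also occurs in \cite{row}.

\emph{Step 1: exciting the mode $\phi$.} For each pair $i,j$, consider the $L^1(0,1)$ norm of the trace of the free trajectory issued from $Q_{0i}-Q_{0j}$. Relabel the agents so that the largest of these norms, $\ell$, belongs to the pair $1,2$. If $\ell=0$, zero weights suffice by Lemma~\ref{lnull}(ii). Assume $\ell>0$.

Let $K=\int_0^1G(1,t)dt$ and $k_0=1/(56K)$. On $[0,1]$ use only the weights $a_{i1}=k(t)\in[0,k_0]$, $i\ge2$. Every difference $w^k=Q_i-Q_j$ then has flux $-ky^k$, where $y^k$ is its trace. By \eqref{mild}, $y^k=y^0-G(1,\cdot)*(ky^k)$. Together with Lemma~\ref{lnull}(ii), this gives, for all pairs,
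\begin{equation}\label{st1}
\|y^k\|_{L^1}\le2\ell,\qquad\|y^k-y^0\|_{L^1}\le\ell/28,\qquad\|w^k(\cdot,1)\|_{L^1}\le C\ell .
\end{equation}
Moreover,
\begin{equation}\label{st2}
\langle w^k(\cdot,1)-w^0(\cdot,1),\phi\rangle=-\int_0^1k(t)\,y^k(t)\,(S(1-t)\phi)(1)\,dt,
\end{equation}
and the last factor in the integral lies in $[1/7,1]$. For the pair $1,2$, one of the sets $\{y^0>0\}$ and $\{y^0<0\}$ carries at least half of $\|y^0\|_{L^1}=\ell$. Let $k=k_0$ on that set and $k=0$ elsewhere. Then \eqref{st2} has modulus at least $k_0(\ell/14-\ell/28)$. Hence either this $k$ or $k\equiv0$ yields
\begin{equation}\label{st3}
|\langle Q_1(\cdot,1)-Q_2(\cdot,1),\phi\rangle|\ge k_0\ell/56 .
\end{equation}

\emph{Step 2: letting that mode dominate.} From $t=1$ on, use only $a_{12}=a_{21}=\kappa/2$ and $a_{i1}=a_{i2}=\kappa$, $i\ge3$. The function $(Q_1+Q_2)/2$ is then free. Continue it as a free trajectory $p$ for all later times, and put $X=Q-p\,1_N$. For any weights, $X$ solves \eqref{net} exactly when $Q$ does.

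The components $X_1=-X_2$ obey $u=-\kappa y$. The others obey $u=-2\kappa y$, whose lowest eigenvalue exceeds $2$. Eigenfunction expansion, with \eqref{st1} and \eqref{st3}, gives a number $A$ with $|A|\ge c\ell$ such that
\begin{equation}\label{st4}
\|X(\cdot,t)-Ae^{-2t}\phi\,(e_1-e_2)\|_\infty\le C|A|e^{-(2+c)t},\qquad t\ge2,
\end{equation}
for some $c>0$. Exchanging agents $1$ and $2$ if necessary, assume $A>0$.

\emph{Step 3: cancelling the remainder.} On $[T_1,T_1+1]$, define $X$ as $Ae^{-2t}\phi\,(e_1-e_2)$ plus erasing trajectories issued from the remainder in \eqref{st4} at time $T_1$. Put $m_0=\frac12Ae^{-2t}\phi(1)$. If the absolute constant $T_1$ is large enough, the traces and fluxes of these erasing trajectories have modulus less than $m_0$. Then $y_1>m_0$, $u_1<0$, $y_2<-m_0$, $u_2>0$, and $|y_i|<m_0$ for $i\ge3$. By Lemma~\ref{lreal}, suitable weights produce this motion. It ends at $A'\phi\,(e_1-e_2)$ with $A'>0$.

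\emph{Step 4: extinction.} Take the trajectories of Lemma~\ref{lcas}, shifted in time by $T_1+1$. Put $X_{2l-1}=A'q_l$ and $X_{2l}=-A'q_l$ for $l\le32$, and $X_i=0$ for $i>64$. Lemma~\ref{lreal}, applied with the function $A'm$, provides the weights. Then $Q-p\,1_N\to0$ uniformly as $t\uparrow T_0=T_1+1+T_*$. \eop

Any larger $T_0$ also works, since one may begin with an interval of zero weights. The next theorem removes the dependence on the IC and recovers the consensus value of \cite{ppou},
\[
Q^*=\frac1N\int_0^11_N^TQ_0(\vs)\,d\vs .
\]

\begin{mythm}\label{th3}
Let $T_0$ be a sufficiently large absolute constant, and let $N\ge64$.

(i) For every integer $n\ge1$ there are bounded weights of period $P_n=3nNT_0$ such that every solution of \eqref{net} satisfies
\[
D(t)\le e^{-n^2(t-P_n)}D(0),\qquad t\ge0 .
\]

(ii) There are locally bounded weights on $[0,\infty)$ such that every solution satisfies
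\[
D(t)\le\exp\Big(-\frac{t^3}{(24NT_0)^2}\Big)D(0),\qquad t\ge3NT_0 .
\]

In both cases every agent has at most two neighbors at each time, and $Q(\cdot,t)\to Q^*1_N$ uniformly.
\end{mythm}

\pf{Theorem \ref{th3}}
We build a block of bounded weights, of duration $P_n$, which multiplies $D$ by at most $e^{-n^2P_n}$ and returns $\int_0^11_N^TQ\,d\vs$ to its initial value. It has three stages, each of duration $\sigma=nNT_0$. The first stage is designed last.

\emph{Second stage.} All weights are zero. Let $D_0$ be the value of $D$ at the start of this stage. Subtracting a common free trajectory does not affect $D$, so we may suppose that $Q_N=0$ at that time. All cosine coefficients are then bounded by $2D_0$. At the end of the stage, the state is a combination of the $n(N-1)$ profiles
\begin{equation}\label{basis}
e_i\cos k\pi\vs,\qquad 1\le i<N,\quad 0\le k<n,
\end{equation}
with coefficients bounded by $2D_0$, plus a remainder of supremum norm at most $3D_0e^{-\pi^2n^2\sigma}$.

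\emph{Third stage.} Enumerate the profiles \eqref{basis}, and give each a slot of duration $T_0$. Suppose that the weights in the first $l-1$ slots have been chosen. Apply Theorem~\ref{th2} to the image of the $l$-th profile under those slots. Switch the resulting weights off just before the end of the $l$-th slot, once $D$ of that solution is at most $e^{-\pi^2n^2\sigma}/(2nN)$. The weights are then bounded, and this bound on $D$ persists by Lemma~\ref{lmax}. Use zero weights for the remaining time.

The system is linear, and $D$ is a seminorm that does not increase along solutions. For an arbitrary solution, the value of $D$ at the end of the block is therefore at most
\[
(1+6)\,e^{-\pi^2n^2\sigma}D_0\le e^{-3n^2\sigma}D_0=e^{-n^2P_n}D_0 .
\]
By Lemma~\ref{lmax}, no choice of the first stage can spoil this contraction.

\emph{First stage.} Let $\tau$ be time measured backward from the end of the block. Let $p(\vs,\tau)\in\rea^N$ solve the heat equation in $\tau$ with
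\[
p_\vs(0,\tau)=0,\qquad p_\vs(1,\tau)=-\Lap^Tp(1,\tau),\qquad p(\cdot,0)=1_N .
\]
Then $\langle p,Q\rangle$ is constant over the block for every solution $Q$. It suffices to arrange that $p=1_N$ at $\tau=3\sigma$.

Since $\Lap1_N=0$, we have $1_N^Tp\equiv N$. Since \eqref{net} preserves nonnegativity, duality gives $p\ge0$. Hence $\|p-1_N\|\le N$. Starting at $\tau=2\sigma$, use the undirected path on $1,\dots,N$ with weights $N^2$. Its smallest nonzero Laplacian eigenvalue is $4N^2\sin^2(\pi/2N)\ge1$. For $v=p-1_N$ it follows that
\[
\tfrac12\tfrac{d}{d\tau}\|v\|^2\le-\|v_\vs\|^2-|v(1,\tau)|^2\le-\tfrac12\|v\|^2 .
\]
After a time $O(\log N)$, followed by one unit of free evolution, $\|v\|_\infty$ is below any prescribed absolute constant.

Now erase the components of $v$ in unit time with fluxes $u_i$. The mean of these fluxes steers the zero profile to zero. Subtracting it, we may assume $\sum_iu_i=0$. If the prescribed constant is small enough, $p_i(1,\tau)\ge1/2$ throughout. Put $F_j=u_1+\dots+u_j$, so that $F_0=F_N=0$, and use only
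\[
a_{j+1,j}=\frac{\max\{F_j,0\}}{p_{j+1}(1,\tau)},\qquad a_{j,j+1}=\frac{\max\{-F_j,0\}}{p_j(1,\tau)} .
\]
Then $(-\Lap^Tp(1,\tau))_j=F_j-F_{j-1}=u_j$, so $p$ reaches $1_N$. The whole procedure takes less than $\sigma$ if $T_0$ is large, and zero weights complete the stage.

\emph{Concatenation.} Repeating the block proves the estimate in (i). For (ii), use the blocks $n=1,2,4,8,\dots$ in succession. Block $n$ ends at $(2n-1)P_1$, and the next one ends before $4nP_1$. Between these two ends,
\[
D(t)\le e^{-n^3P_1}D(0)\le e^{-t^3/(64P_1^2)}D(0).
\]

Finally, let $t_b$ be the end of a block and $\bar Q=\frac1N1_N^TQ(\cdot,t_b)$. Then $\int_0^1\bar Q\,d\vs=Q^*$, so $S(t)\bar Q\to Q^*$ uniformly. By Lemma~\ref{lmax}, $\|Q(\cdot,t)-(S(t-t_b)\bar Q)1_N\|_\infty\le D(t_b)$ for $t\ge t_b$. Letting $t\to\infty$ and then $t_b\to\infty$ proves average consensus. \eop

\begin{myrem}
The rates above concern the disagreement. The common profile cannot be accelerated, because the IC $1_N\cos\pi\vs$ generates no control action under any weights. \hfill$\square$
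\end{myrem}

\begin{myrem}\label{rem3}
Some freedom in the choice of links is necessary. Suppose that only consecutive agents may interact. The difference $d_i=Q_{i+1}-Q_i$ then has flux
\[
-(a_{i,i+1}+a_{i+1,i})\,d_i+a_{i+1,i+2}\,d_{i+1}+a_{i,i-1}\,d_{i-1}
\]
at $\vs=1$. The argument of Lemma~\ref{lmax} shows that these differences stay nonnegative if they start so. If $d_i(\cdot,0)=1$ for all $i$, comparison with the Dirichlet problem gives $d_i\ge e^{-\pi^2t/4}\cos(\pi\vs/2)$, for every $N$ and all such weights. \hfill$\square$
\end{myrem}

\section{Conclusion}\label{s5}

For the linear boundary protocol of \cite{ppou}, the rate $\theta\pi^2/4$ cannot be exceeded on constant graphs or on time-varying balanced graphs. On freely designed time-varying directed graphs with at least 64 agents, every exponential rate of synchronization is compatible with average consensus. Weights adapted to the IC give exact synchronization in a fixed time.

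These results describe what the protocol can achieve, and are not practical tuning rules. The weights are computed centrally for a known diffusivity and without disturbances, and neither their size nor $T_0$ has been estimated. The least number of agents for which the limit can be broken lies between 3 and 64, and its value is open. It is also open which fixed sets of available links allow the acceleration, and how the best rate grows with a bound on the weights.

\appendix
\begin{center}\textbf{Proof of Lemma \ref{lcas}}\end{center}

We first find periodic boundary signals that are dissipative near their peaks, at every decay rate. We then assemble them under an envelope $m$ whose decay rate increases from $1$ to infinity in finite time.

\subsection{Periodic signals}

Let $f,g$ be continuous real functions of a phase $\vartheta$ that are \emph{antiperiodic}, meaning that they change sign under $\vartheta\mapsto\vartheta+\pi$. Call $(f,g)$ an \emph{$M$-pair} if
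\[
fg<0\ \text{ wherever }|f|\ge1,\qquad \max_{0\le l<M}|f(\vartheta+l\pi/M)|>1\ \text{ for all }\vartheta .
\]
Every $M$-pair has a \emph{margin} $\eta\in(0,1)$, by which we mean that, for all $\vartheta$:
\begin{itemize}
\item[(a)] if $\chi\in[0,1]$, $|Y-\chi f(\vartheta)|\le\eta$, $|Z-\chi g(\vartheta)|\le\eta$ and $|Y|\ge1$, then $YZ<0$;
\item[(b)] $(1-\eta)\max_{0\le l<M}|f(\vartheta+l\pi/M)|>1+\eta$.
\end{itemize}
Both follow by compactness. For instance, failure of (a) for arbitrarily small $\eta$ would give a point with $\chi|f|\ge1$ and $\chi^2fg\ge0$. All antiperiodic pairs sufficiently close to $(f,g)$ in the supremum norm are $M$-pairs with margin $\eta/2$.

\begin{mylem}\label{lpair}
In each of the following cases there are $\Omega>0$ and a real trigonometric polynomial $f=\sum_{n\ \mathrm{odd}}f_ne^{in\vartheta}$ such that $f$ and $g=\sum\lambda_nf_ne^{in\vartheta}$ form an $M$-pair:

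(i) $\lambda_n=\sqrt{-1+in\Omega}$ (principal root) and $M=3$;

(ii) $\lambda_n=\Lambda(-\mu+in\Omega)$ and $M=14$, for any given $\mu>0$.
\end{mylem}

\pf{Lemma \ref{lpair}}
Consider the antiperiodic square wave that equals $1$ on $(-\pi,0)$. Suppose that its image under a multiplier $\lambda_n=\overline{\lambda_{-n}}$ of polynomial growth is continuous and negative on $(-\beta,0)$, where $\pi/M<\beta<\pi$. We claim that an $M$-pair then exists for this multiplier.

Choose closed intervals $J'\subset\operatorname{int}J$ and $J\subset(-\beta,0)$ with $|J'|=\pi/M$. A narrow mollification $f^0$ of the square wave has $|f^0|\le1$, equals $1$ on $J$, and has a negative image on $J$. Let $b$ be smooth and antiperiodic, nonnegative on $J$, equal to $1$ on $J'$, and zero outside $J+\pi\mathbb Z$. For small $\rho>0$, put $f=(1-\rho)f^0+2\rho b$. Then $|f|<1$ outside $J+\pi\mathbb Z$, $f>0>g$ on $J$, and $f>1$ on $J'$. So $(f,g)$ is an $M$-pair. It remains one when $f$ is replaced by a long enough partial Fourier sum. This proves the claim.

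(i) The multiplier $i\operatorname{sign}n$ maps the square wave to $-\frac2\pi\log|\cot(\vartheta/2)|$, which is negative on $(-\pi/2,0)$. This gives a 3-pair with finitely many harmonics. Since $\sqrt{-1+in\Omega}\to i\operatorname{sign}n$ as $\Omega\downarrow0$, the same $f$ works for small $\Omega$.

(ii) Use the variable $t=\vartheta/\Omega$, and put $h=\pi/\Omega$ and $\gamma_j=\nu_j-\mu$. By \eqref{Lam}, the image of the square wave $F$ is $2\sum_j(F-c_j)$, where $c_j$ is the antiperiodic solution of $\dot c_j+\gamma_jc_j=\nu_jF$. On $(-h,0)$,
\[
c_j(t)=\frac{\nu_j}{\gamma_j}\Big(1-\frac{e^{-\gamma_j(t+h/2)}}{\cosh(\gamma_jh/2)}\Big),
\]
to be read as $\nu_j(t+h/2)$ if $\gamma_j=0$. Each $c_j$ is increasing there, and $\sum_j(1-c_j)$ converges uniformly on $[-h/2,0]$. It therefore suffices to find $h$ such that
\[
W:=\sum_j\big(1-c_j(-h/14)\big)<0 .
\]

If $\mu=\nu_k$, then $c_k(-h/14)\to\infty$ as $h\to\infty$, while the sum of the other terms stays bounded. So a large $h$ works. Otherwise, with $z=\sqrt\mu$,
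\begin{equation}\label{W}
W=-\frac z2\tan z+\sum_j\frac{\nu_j}{\gamma_j}E\Big(\frac{\gamma_jh}2\Big),\qquad E(p)=\frac{e^{-6p/7}}{\cosh p}.
\end{equation}
The sum tends to zero as $h\to\infty$, which settles the case $\tan z>0$.

There remains the case $z=z_k+d$ with $k\ge1$ and $0<d\le\pi/2$. Put $x=2d/\pi\in(0,1]$, and note that $-\tan z=\cot d$, $z/z_k\le1+x$ and $|\gamma_k|=d(z+z_k)$. Choose $h$ so that $|\gamma_k|h/2=21/13$. We multiply \eqref{W} by $|\gamma_k|/\nu_k$ and estimate its terms.

The product formulas for sine and cosine give $d\cot d\le(1-x^2)/(1-x^2/4)$. The first term is therefore at most
\[
(1+x)\Big(1+\frac x2\Big)\frac{1-x^2}{1-x^2/4}=\frac32-\frac{(2x-1)^2(x+2)}{2(2-x)} .
\]
The terms with $j<k$ are negative. The term $j=k$ equals
\[
-E(-21/13)=-\frac{2e^{-3/13}}{1+e^{-42/13}}<-1.527 .
\]
For $j=k+l$ with $l\ge1$,
\[
\rho_l:=\frac{\gamma_{k+l}}{|\gamma_k|}\ge\frac{2l-x}{x}\ge2l-1+2\Big(\frac1x-1\Big).
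\]
Using $e^{1-1/x}\le x$, we get $E(21\rho_l/13)\le2e^{-3\rho_l}\le2e^{-3(2l-1)}x^6$. The ratio $\nu_j/\gamma_j$ decreases for $j>k$, so the coefficients of these terms are at most $\nu_{k+1}/(\nu_k\rho_1)\le9x/(2-x)$. Since $\sum_l2e^{-3(2l-1)}=1/\sinh3<0.1$, their total is at most $0.9\,x^7/(2-x)$. Altogether,
\[
\frac{|\gamma_k|}{\nu_k}\,W<-0.027+\frac{1.8\,x^7-(2x-1)^2(x+2)}{2(2-x)} .
\]
For $5/8\le x\le1$ we have $2x-1\ge x^3$, and the fraction is negative. For $x\le5/8$ the fraction is at most $0.9\,(5/8)^7/(11/8)<0.025$. Hence $W<0$. \eop

\subsection{Construction of the trajectories}

We work on $t<0$, with extinction at $t=0$. For a parameter $R\ge1$, put
\[
\tau=-t,\qquad r=R/\tau,\qquad m_\infty=\tau^{-1/2}e^{-R^2/\tau},\qquad \mu_\infty=-\frac{\dot m_\infty}{m_\infty}=r^2-\frac r{2R},
\]
\[
\mu=\max\{1,\mu_\infty\},\qquad m(t)=m_\infty(t)\exp\int_t^0(\mu-\mu_\infty)\,dt' .
\]
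Then $-\dot m/m=\mu$ and $m\ge m_\infty$. Moreover $m=m_\infty$ where $r\ge2$, and $m$ is a constant multiple of $e^{-t}$ where $r\le1$. We say that a family of trajectories \emph{covers} a time $t$ if one of them has $|y(t)|>m(t)$.

\emph{Step 1: three trajectories for the final interval.} We use heat kernels with complex centers. They are Appell transforms of exponential solutions. The Appell transform also underlies Escauriaza's counterexample to backward uniqueness in cones, described in \cite{ls}.

Take $f,g,\Omega$ from Lemma~\ref{lpair}(i), with margin $\eta$. For each harmonic $n$ of $f$ and each $a\in[0,1]$, put $\omega=\omega_n(a)=\sqrt{-1+in\Omega-a/R}$, $w=2R\omega$, and
\[
\Gamma_{n,a}(\vs,t)=\tau^{-1/2}\Big(e^{(w-1+\vs)^2/4\tau}+e^{(w-1-\vs)^2/4\tau}\Big).
\]
This function solves the heat equation and is even in $\vs$. With $\vartheta=\Omega R^2/\tau$ and $B=e^{-r(2\omega-1/R)}$, its trace and flux are
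\begin{equation}\label{gau}
y=m_\infty e^{in\vartheta}e^{-ar}(1+B),\qquad u=r\,m_\infty e^{in\vartheta}e^{-ar}\big(\omega-(\omega-1/R)B\big).
\end{equation}
There are finitely many harmonics, and $\operatorname{Re}\omega_n(0)>0$. Hence there are $R_0,c,C>0$ such that, for all $R\ge R_0$,
\[
\operatorname{Re}(2\omega-1/R)\ge c,\qquad|\omega|+|\partial_a\omega|\le C .
\]
In particular $\operatorname{Re}w\ge1$. Thus $\operatorname{Re}(w-\xi)^2\le\operatorname{Re}w^2\le-4R^2$ for $\xi\in[0,2]$, and
\begin{equation}\label{sup}
|\Gamma_{n,a}|\le2m_\infty .
\end{equation}
Also, the derivatives of $e^{-ar}B$ and $e^{-ar}(\omega-1/R)B$ with respect to $a$ are $O((1+r)e^{-cr})$, and hence bounded.

For $l=0,1,2$, define the real trajectories
\[
q^{(l)}=\sum_nf_ne^{inl\pi/3}\,(\Gamma_{n,0}-\Gamma_{n,\epsilon}).
\]
By \eqref{gau}, uniformly in $t<0$ and $R\ge R_0$,
\[
\frac{y^{(l)}}{m_\infty}=(1-e^{-\epsilon r})f\Big(\vartheta+\frac{l\pi}3\Big)+O(\epsilon),\qquad
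\frac{u^{(l)}}{r\,m_\infty}=(1-e^{-\epsilon r})g\Big(\vartheta+\frac{l\pi}3\Big)+O(\epsilon).
\]
Fix $\epsilon\in(0,1]$ so that both errors are at most $\eta$. Then fix $r_*\ge2$ with $e^{-\epsilon r_*}\le\eta$. Neither choice depends on $R$.

By (a), these three trajectories are $m_\infty$-admissible, and hence $m$-admissible, for all $t<0$. By (b), they cover $[t_*,0)$, where $t_*=-R/r_*$. By \eqref{sup}, they tend to zero uniformly as $t\uparrow0$.

\emph{Step 2: packets for bounded decay rates.} For fixed $f$ and $\Omega$, the function $g$ of Lemma~\ref{lpair}(ii) depends continuously on the decay rate. By compactness, finitely many choices of $(f,\Omega)$ provide a 14-pair for every rate $\bar\mu\in[1,r_*^2]$, with a common margin $\eta'$. Choose a polynomial $\chi(x)=1-x^{2k}$ with $\chi\ge1-\eta'$ on $[-2/3,2/3]$.

Given $\bar\mu$, take the corresponding $(f,\Omega)$ and put $s_n=-\bar\mu+in\Omega$. As $s_n$ is not real, $\cosh\sqrt{s_n}\ne0$. For $H\ge2$ and $l=0,\dots,13$, define
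\[
p_{\bar\mu,l}(\vs,t)=\sum_n\frac{f_ne^{inl\pi/14}}{\cosh\sqrt{s_n}}\ \chi\Big(\frac{\partial_s}H\Big)\Big[e^{st}\cosh(\sqrt s\,\vs)\Big]_{s=s_n}.
\]
This is an exact real solution of the heat equation, even in $\vs$. For analytic $\Phi$ one has the finite expansion
\[
\chi(\partial_s/H)\big[e^{st}\Phi(s)\big]=e^{st}\sum_{j\ge0}\frac{\chi^{(j)}(t/H)}{j!\,H^j}\,\Phi^{(j)}(s).
\]
Consequently, for $|t|\le H$ and uniformly in $\bar\mu$, the trace and flux of $p_{\bar\mu,l}$ satisfy
\begin{equation}\label{pack}
\begin{aligned}
e^{\bar\mu t}y&=\chi(t/H)\,f(\Omega t+l\pi/14)+O(1/H),\\
e^{\bar\mu t}u&=\chi(t/H)\,g(\Omega t+l\pi/14)+O(1/H).
\end{aligned}
\end{equation}
Since $\chi(\pm1)=0$, we also have $e^{\bar\mu t}\|p_{\bar\mu,l}(\cdot,t)\|_\infty=O(1/H)$ at $t=\pm H$.

On $[-H,-H+1]$, subtract an erasing trajectory issued from $p_{\bar\mu,l}(\cdot,-H)$. On $[H,H+1]$, continue by an erasing trajectory. Extend by zero elsewhere, and keep the name $p_{\bar\mu,l}$. By Lemma~\ref{lnull}(i) and the boundedness of $\bar\mu$, estimates \eqref{pack} now hold on all of $[-H,H+1]$, with $\chi$ replaced by zero beyond $1$. Fix $H$ so that the errors are at most $\eta'/2$. This choice does not depend on $R$ either.

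For $b=0,1,2,\dots$, put $t_b=t_*-4bH/3$, so that $\mu(t_b)\in[1,r_*^2]$. Define the \emph{packets}
\[
q_{b,l}(\vs,t)=m(t_b)\,p_{\mu(t_b),l}(\vs,t-t_b).
\]
For large $R$, all their supports lie in the set of negative times where $r\le r_*+1$. On that set $\mu$ has Lipschitz constant $O(1/R)$, because $\dot r=r^2/R$. Hence
\[
\frac{m(t_b)e^{-\mu(t_b)(t-t_b)}}{m(t)}\to1\qquad\text{as }R\to\infty,
\]
uniformly in $b$ and in $|t-t_b|\le H+1$. Now fix $R\ge R_0$ so large that $y/m$ and $u/m$ differ by at most $\eta'$ from the leading terms of \eqref{pack}, shifted by $t_b$. By (a), every packet is $m$-admissible. By (b), the fourteen packets with index $b$ cover $|t-t_b|\le2H/3$.

\emph{Step 3: one trajectory for the remote past.} Let $q_1=c_1e^{-2t}\phi$ for $t\le-2$. Erase it on $[-2,-1]$, and extend it by zero. Choose $c_1>0$ so small that $|y_1|<m$ on $[-2,-1]$. Since $u_1=-\kappa y_1$ for $t<-2$, this trajectory is $m$-admissible. As $m$ is a multiple of $e^{-t}$ near $-\infty$, it covers some half-line $(-\infty,t_c]$.

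\emph{Step 4: assembly.} Choose $b_*\ge1$ with $t_{b_*}\le t_c$. The packets with $b\le b_*$ cover $[t_{b_*},t_*]$. Packets whose indices $b$ are different but have the same parity have disjoint supports, because $8H/3>2H+1$. For each $l$, add the packets with even $b\le b_*$, and separately those with odd $b\le b_*$. This gives 28 $m$-admissible trajectories that cover the same times. Together with $q_1$ and the three trajectories of Step~1, we have 32 $m$-admissible trajectories that cover every $t<0$ and tend to zero uniformly as $t\uparrow0$.

It remains to arrange the initial profiles. Take $t_-<\min\{t_{b_*}-H,-2\}$. On $[t_-,t_-+1]$, subtract from each $q^{(l)}$ an erasing trajectory issued from $q^{(l)}(\cdot,t_-)$. By \eqref{sup} and Lemma~\ref{lnull}(i), the modified traces are bounded on that interval independently of $t_-$, whereas $m(t)\to\infty$ as $t\to-\infty$. For $t_-$ sufficiently negative, admissibility is therefore preserved, and that interval is still covered by $q_1$.

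At time $t_-$ all the trajectories vanish except $q_1$, which is a positive multiple of $\phi$. Shift $t_-$ to $0$, and divide $m$ and all the trajectories by that multiple. Properties (i)--(iii) of Lemma~\ref{lcas} then hold with $T_*=|t_-|$. \eop

\end{document}
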